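# Learning Subgame-Perfect and Markov Coarse Correlated Equilibria at the V-Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning of coarse correlated equilibria (CCE) in $m$-player general-sum Markov games with horizon $H$, $S$ states, and $A_i\le A$ actions for player $i$. The best published bound that avoids the joint action space is $\widetilde O(H^4SA/\varepsilon^2)$ episodes (Zhou et al., 2026). It requires $\varepsilon\le\sqrt H$, controls incentives only at the initial state, and is attained by a non-Markov policy. We strengthen this theorem at no cost in the leading term. For every $\varepsilon\in(0,H]$, we learn a *subgame-perfect* CCE, whose expected gap stays below $\varepsilon$ after any sequence of unilateral deviations, in $\widetilde O(H^4SA/\varepsilon^2+H^3S\sum_iA_i/\varepsilon)$ episodes. With $\prod_iA_i$ in place of $\sum_iA_i$ in the lower-order term, we learn a *Markov* CCE that keeps this property after arbitrary play. The leading term improves the published bound for Markov CCE by a factor of $H^2S$, and the lower-order term is necessary for this guarantee up to a factor of $\widetilde O(H)$. The main idea is an additional bandit learner that steers play toward poorly solved subgames.

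## 1 Introduction

Markov games (Shapley, 1953) are the basic model of multi-agent reinforcement learning. Their joint action space has size $N=\prod_iA_i$, so a central goal is to learn an equilibrium without paying $N/\varepsilon^2$ samples. V-learning does this for CCE with $\widetilde O(H^5SA/\varepsilon^2)$ episodes (Song et al., 2022; Mao et al., 2022; Jin et al., 2024). Zhou et al. (2026, Theorem 5.1) recently lowered the bound to $\widetilde O(H^4SA/\varepsilon^2)$.

These guarantees have two limitations. First, they concern the initial state only. A policy may deter a deviation by a threat that the other players would not want to carry out, and after one mistake it may be far from equilibrium. Subgame perfection (Selten, 1975) is the classical remedy. It is hard to obtain online, because no-regret players stop taking bad actions and so stop visiting the subgames behind them. In fact, the algorithm of Zhou et al. (2026) needs $\widetilde\Omega(\varepsilon^{-4})$ episodes to withstand a single deviation (Proposition A.1).

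Second, the output policy is not Markov. Zhou et al. (2026) ask whether a Markov policy can be learned at their rate.

**Contributions.** We address both limitations.

- **Subgame perfection at the same leading rate:** We learn an $\varepsilon$-subgame-perfect CCE in $\widetilde O(H^4SA/\varepsilon^2+H^3S\sum_iA_i/\varepsilon)$ episodes. Deviations may occur at every step, and the deviating player may change. The first term dominates whenever $m\le H/\varepsilon$. Our general statement, Theorem 4.1, contains the online theorem of Zhou et al. (2026) for every $m$ and extends it to all $\varepsilon\le H$.
- **Markov policies at the same leading rate:** We learn a Markov CCE that is perfect after arbitrary play in $\widetilde O(H^4SA/\varepsilon^2+H^3SN/\varepsilon)$ episodes. This answers the question above whenever $\varepsilon\le HA/N$. If one player controls the transition at each state, it answers the question for all $m$ and $\varepsilon$. We also prove that perfection after arbitrary play requires $\Omega(H^2SN/\varepsilon)$ episodes.
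- **A variance-aware bandit with a surplus:** Both results use a bandit algorithm that tolerates skipped rounds and whose guarantee against an arm improves when that arm is rarely played.

We do not lower the leading term $H^4SA/\varepsilon^2$. For general games with $N\gg HA/\varepsilon$, we do not obtain a Markov policy at that rate.

### 1.1 Related Works

Table 1: Episodes needed to learn an $\varepsilon$-CCE online, with logarithmic factors omitted.

| Result | Episodes | Equilibrium holds | Markov |
|---|---|---|---|
| Jin et al. (2024) | $H^5SA/\varepsilon^2$ | at $s_1$ | ✗ |
| Zhou et al. (2026), $\varepsilon\le\sqrt H$ | $H^4SA/\varepsilon^2$ | at $s_1$ | ✗ |
| **Corollary 4.2** | $H^4SA/\varepsilon^2+H^3S\sum_iA_i/\varepsilon$ | after unilateral deviations | ✗ |
| Liu et al. (2021) | $H^4S^2N/\varepsilon^2$ | at $s_1$ | ✓ |
| Cui et al. (2023); Wang et al. (2023) | $H^6S^2A/\varepsilon^2$ | at $s_1$ | ✓ |
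| **Corollary 5.2** | $H^4SA/\varepsilon^2+H^3SN/\varepsilon$ | after arbitrary play | ✓ |
| **Lower bound (Theorem 5.3)** | $H^2SN/\varepsilon$ | after arbitrary play | – |

V-learning and its certified policies originate with Bai et al. (2020). We use the stage-based form of Zhang et al. (2020) and Mao et al. (2022). Our quadratic transforms of the values are a version of the quasi-optimism of Lee and Oh (2025), which Zhou et al. (2026) brought to games. With a simulator, backward induction samples every state-step pair directly, so off-path states cause no difficulty (Li et al., 2022; Zhou et al., 2026).

Daskalakis et al. (2023) first learned Markov CCE online without dependence on $N$. Cui et al. (2023) and Wang et al. (2023) reached the $\varepsilon^{-2}$ rate by repeating backward induction on replayed policies. We replay in the same way, but need only one backward pass.

Exploring by maximizing an uncertainty value comes from reward-free learning (Jin et al., 2020; Ménard et al., 2021). Li et al. (2024) showed for a single agent that a good sampling policy can be found at lower-order cost. Applied directly to a game, these methods put $N$ in the $\varepsilon^{-2}$ term.

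## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, and $\mathsf Pf$ for the integral of $f$ under $\mathsf P$. The symbol $\widetilde O$ hides factors polylogarithmic in its argument, $m$, and the inverse failure probability $1/p$.

**Markov Games.** A game has a state set $\mathcal S$, an initial state $s_1$, joint actions $\boldsymbol{\mathcal A}=\prod_i\mathcal A_i$, unknown kernels $\mathbb P_h(\cdot\mid s,\boldsymbol a)$, and unknown rewards $r_{i,h}(s,\boldsymbol a)\in[0,1]$ for $h\in[H]$. We set $A=\max_iA_i$. The learner can only play whole episodes from $s_1$. We normalize by writing $\tilde r_i=r_{i,h}/H$ and $\ell_h=(H-h+1)/H$.

**Policy and Value Function.** At step $h$, a correlation device draws a fresh seed $\omega_h$. The history is $\tau_h=(s_1,\omega_1,\boldsymbol a_1,\dots,s_h)$. A policy $\pi$ maps $(\tau_h,\omega_h)$ to a product distribution on $\boldsymbol{\mathcal A}$. It is *Markov* if it uses $\tau_h$ only through $(h,s_h)$.

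Let $V_i^\pi(\tau)$ be player $i$'s expected remaining reward after $\tau$. Let $V_i^{\dagger,\pi_{-i}}(\tau)$ be the best value she can obtain by deviating, when she sees the history but never the current seed. Define
$$\mathrm{Gap}(\tau)=\max_i\big[V_i^{\dagger,\pi_{-i}}(\tau)-V_i^\pi(\tau)\big]_+ .$$
If $\mathrm{Gap}(s_1)\le\varepsilon$, then $\pi$ is an $\varepsilon$-CCE in the usual sense, since revealing past seeds only helps a deviator.

**Deviations and perfection.** An *override* is a map $\phi:\boldsymbol{\mathcal A}\to\boldsymbol{\mathcal A}$. Fix a family $\mathcal D$ of $D$ overrides, not containing the identity $\mathrm{id}$. At each history, a *$\mathcal D$-rule* either stops or selects $\phi\in\mathcal D\cup\{\mathrm{id}\}$. In the second case the policy draws $\boldsymbol a$, and $\phi(\boldsymbol a)$ is executed and recorded. The rule stops by step $H+1$, where the gap is zero.

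**Definition 2.1.** The $\mathcal D$-gap of $\pi$ is
$$\mathrm{Gap}_{\mathcal D}(\pi)=\sup_{\mathcal D\text{-rules}}\mathbb E\big[\mathrm{Gap}(\tau_{\rm stop})\big].$$

Let $\phi_{i,a}$ replace player $i$'s action by $a$, and let $\mathcal D_1$ be the family of these maps. We call $\pi$ an *$\varepsilon$-subgame-perfect CCE* if $\mathrm{Gap}_{\mathcal D_1}(\pi)\le\varepsilon$. The family $\mathcal D_{\rm all}$ of the $N$ constant maps models arbitrary play.

Stopping immediately shows that $\mathrm{Gap}(s_1)\le\mathrm{Gap}_{\mathcal D}(\pi)$ for every $\mathcal D$. More generally, if a rule reaches a set of histories with probability $q$, the average gap there is at most $\mathrm{Gap}_{\mathcal D}(\pi)/q$. Some weighting of this kind is unavoidable online, because a state may be reachable only with tiny probability. The deviations themselves are not discounted.

## 3 Adversarial Bandit with Skipped Rounds and a Surplus

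Consider a finite arm set $\mathcal K$ and at most $T\ge2$ rounds. Before round $j$, the past determines the learner's distribution $w_j$ and laws $\mathsf P_{j,a}$ on $[0,\ell]$, where $\ell\le1$. A fresh coin $\xi_j$ equals $1$ with known probability $\sigma$. If $\xi_j=1$, the learner observes $a_j\sim w_j$ and a gain $y_j\sim\mathsf P_{j,a_j}$. Otherwise the round is skipped. Write $\mathsf P_j=\sum_aw_j(a)\mathsf P_{j,a}$, and fix $\iota\ge1+\ln T$.

**Algorithm 1: Weighted log-barrier bandit**

*Input:* $\lambda\in(0,1/256]$, weights $\beta_a\ge4\iota/\lambda$ with sum $\bar\beta$, rate $\sigma$, and cap $\ell$.

*Initialize:* $w_1=\beta/\bar\beta$, $\rho_0=0$, and $\Omega=\{w\in\Delta(\mathcal K):w\ge w_1/T\}$. Let $D_\psi$ be the Bregman divergence of $\psi(w)=-4\sum_a\beta_a\ln w(a)$.

*In round $j$:*

1. Set $\rho_j(a)=\max\{\rho_{j-1}(a),1/w_j(a)\}$. Let $\mu_j$ be the mean of the gains observed earlier, or $0$ if there are none.
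2. If $\xi_j=1$, set $z_j=y_j-\mu_j$ and $\hat z_j(a)=z_j\mathbb I\{a=a_j\}/w_j(a)$. Otherwise set both to zero.
3. Set $g_j(a)=\hat z_j(a)+\beta_a(\rho_j(a)-\rho_{j-1}(a))$ and $w_{j+1}=\arg\max_{w\in\Omega}\{\langle w,g_j\rangle-D_\psi(w,w_j)\}$.

*Report after $n$ rounds:* Let $c$ be the mean observed gain, rounded up to a multiple of $1/T$, or $0$ if there is none. Set
$$Q=\sum_{j:\xi_j=1}(y_j-c)^2,\qquad R=26\lambda Q+8\bar\beta\iota,$$
and report $v=\min\{\ell,\ c+2R/(\sigma n)\}$.

**Algorithm Design.** The log barrier with a predicted gain follows Wei and Luo (2018) and Zhou et al. (2026). Negative regret proportional to $\rho_n(a)$ was obtained through increasing learning rates by Agarwal et al. (2017) and Lee et al. (2020). We obtain it through a bias, as in Foster et al. (2020) and Zimmert and Lattimore (2022). The weights let us buy a large surplus for one arm without paying for it on the others.

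We state the guarantee through two increasing functions on $[0,1]$, whose curvature absorbs all variance terms:
$$f_\lambda^-(y)=y-2\lambda y^2,\qquad f_\lambda^+(y)=y+108\lambda y^2 .$$

**Theorem 3.1.** *With probability at least $1-6|\mathcal K|Te^{-\iota}$, the following hold for all $n\in[T]$.*

*(a) If $v<\ell$, then for every arm $a$,*
$$f_\lambda^-(v)\ge\frac1n\sum_{j\le n}\mathsf P_{j,a}f_\lambda^-+\frac{\beta_a\rho_n(a)}{8\sigma n}.$$

*(b) The report satisfies*
$$f_\lambda^+(v)\le\frac1n\sum_{j\le n}\mathsf P_jf_\lambda^++\frac{33\bar\beta\iota}{\sigma n}.$$

*(c) If $\sigma=1$, then (b) also holds with $f_\lambda^+(y_j)$ in place of $\mathsf P_jf_\lambda^+$.*

We call the last term in (a) the *surplus*. If $v=\ell$, then (a) holds trivially without it. The proof is in Appendix E.

## 4 Learning Subgame-Perfect CCE in the Online Setting

### 4.1 Algorithm Description

We add to V-learning one more learner, the *auditor*, whose arms are $\mathcal D\cup\{\mathrm{id}\}$. Its gain is an upper estimate of how badly the continuation is solved, so it is drawn to the subgames that need data.

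An override spoils the current sample for the players. If the auditor chooses $\mathrm{id}$ with probability as low as $1/\rho$, their error term grows by a factor of order $\rho$. We therefore give $\mathrm{id}$ a large weight, so that its surplus pays for this error. Agarwal et al. (2017) use the same principle to protect a base learner from being starved of data.

Set
$$\lambda=\frac{\varepsilon}{256H},\quad\lambda_0=\frac1{256},\quad B=\frac{132A\iota^2}{\lambda},\quad\Gamma=32B+1024D\iota,\quad T=\Big\lceil\frac{400H^2S\Gamma\iota^2}{\lambda}\Big\rceil .\tag{1}$$
Here $\iota=C\ln\big(mHSA(D+1)/(\lambda p)\big)$. We take the absolute constant $C$ large enough that $\iota\ge1+\ln T$ and
$$20mHS(A+D)T^2e^{-\iota}\le p.\tag{2}$$

The visits to each pair $(h,s)$ are divided into stages. A stage that begins after $M$ earlier visits lasts $1+\lfloor M/H\rfloor$ visits. A completed stage is called a *node*. A node $x$ has length $n(x)$ and stores player values $V_i(x)$ and an auditor value $U(x)$.

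Each pair also has a *default node*, with $V_i=\ell_h$ and $U=1$. At step $H+1$ all values are zero. Let $x_h^t(s)$ be the newest node of $(h,s)$ at the start of episode $t$.

In each stage the auditor starts a fresh run of Algorithm 1 with parameter $\lambda_0$ and $\sigma=\ell=1$. Its weights are $\beta_{\rm id}=32B$ and $\beta_\phi=1024\iota$ for $\phi\in\mathcal D$, which sum to $\Gamma$. The players' runs use parameter $\lambda$, weights $4\iota/\lambda$, and cap $\ell_h$.

**Algorithm 2: Audited V-learning**

*For episode $t=1,\dots,T$ and step $h=1,\dots,H$, at the current state $s$:*

1. Let $w$ and $\rho$ be the auditor's vectors for this round at $(h,s)$, and set $\sigma=2^{-\lceil\log_2\rho(\mathrm{id})\rceil}\le w(\mathrm{id})$.
2. If the stage is new or $\sigma$ has changed, each player starts a fresh run at $(h,s)$ with rate $\sigma$. Let $\pi_h^t(s)$ be the product of the players' distributions.
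3. Independently draw $\phi\sim w$ and $\boldsymbol a\sim\pi_h^t(s)$. Execute $\phi(\boldsymbol a)$, observe $s'$, and set $x'=x_{h+1}^t(s')$.
4. Give the auditor the gain $U(x')$.
5. If $\phi=\mathrm{id}$, set $\xi=1$ with probability $\sigma/w(\mathrm{id})$. In all other cases set $\xi=0$. Player $i$ receives the gain $\tilde r_i+V_i(x')$ if $\xi=1$, and skips the round otherwise.
6. If the stage ends, create its node $x$. Let $U(x)$ be the auditor's report. Let $V_i(x)$ be the average of player $i$'s reports in this stage, weighted by the lengths of her runs.

**Algorithm 3: Certified policy $\hat\pi$**

Start at the node of $(1,s_1)$ with the smallest $U$. At a node of $(h,s)$, use the seed to draw one of its episodes $t$ uniformly. Play $\pi_h^t(s)$, observe $s'$, and move to $x_{h+1}^t(s')$. At a default node, play any fixed joint action and move to the default node of the next state.

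The auditor uses only states and shared randomness, so every player can simulate it. For $\mathcal D_1$ and $\mathcal D_{\rm all}$, no player needs to see another's actions or rewards.

### 4.2 Main Results

**Theorem 4.1.** *For every family $\mathcal D$, every $\varepsilon\in(0,H]$, and every $p\in(0,1)$, Algorithm 2 uses*
$$T=O\Big(\frac{H^4SA\,\iota^4}{\varepsilon^2}+\frac{H^3SD\,\iota^3}{\varepsilon}\Big)$$
*episodes. With probability at least $1-p$, its certified policy satisfies $\mathrm{Gap}_{\mathcal D}(\hat\pi)\le\varepsilon$.*

The proof is in Appendix C. Taking $\mathcal D=\emptyset$ gives Theorem 5.1 of Zhou et al. (2026) without the condition $\varepsilon\le\sqrt H$. Taking $\mathcal D=\mathcal D_1$ gives the following.

**Corollary 4.2.** *An $\varepsilon$-subgame-perfect CCE can be learned with probability $1-p$ in $\widetilde O(H^4SA/\varepsilon^2+H^3S\sum_iA_i/\varepsilon)$ episodes. This is $\widetilde O(H^4SA/\varepsilon^2)$ whenever $m\le H/\varepsilon$.*

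Theorem 4.1 also covers histories in which up to $k$ players deviate at each step, with $D\le(mA)^k$.

## 5 Learning Markov Perfect CCE in the Online Setting

### 5.1 Algorithm Description

Call $\mathcal D$ *complete* if, for every $(h,s,\boldsymbol a)$, some $\phi\in\mathcal D$ satisfies
$$\mathbb P_h(\cdot\mid s,\phi(\boldsymbol b))=\mathbb P_h(\cdot\mid s,\boldsymbol a)\quad\text{for all }\boldsymbol b.$$
The learner need not know which $\phi$ this is. With a complete family, the auditor's exploration covers every policy. One backward pass then gives a Markov equilibrium.

Let $\nu^t$ be the policy that Algorithm 2 executes in episode $t$, including the overrides. The learners at $(h,s)$ change only after a visit to that pair. Hence $\nu^t$ is Markov and is determined at the start of the episode.

**Algorithm 4: Markov sweep**

1. Run Algorithm 2, and set $\hat V_{i,H+1}=0$.
2. For $h=H,\dots,1$:
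   - At each state, start a run of Algorithm 1 for each player, with the players' parameters and $\sigma=1$.
   - Play $\lceil32T/H\rceil$ episodes. In each, draw $t\in[T]$ uniformly and follow $\nu^t$ before step $h$. At step $h$, play the runs of the current state with gains $\tilde r_i+\hat V_{i,h+1}(s')$. Each run uses at most its first $T$ visits.
   - Let $\hat V_{i,h}(s)$ be player $i$'s report, and let $\hat\pi_h(s)$ be the uniform mixture of the product distributions played. At an unvisited state, use $\ell_h$ and any joint action.
3. Return the Markov policy $\hat\pi$.

### 5.2 Main Results

**Theorem 5.1.** *Let $\mathcal D$ be complete and let $\varepsilon\in(0,H]$. Algorithm 4 uses at most $34T$ episodes, with $T$ as in Theorem 4.1. With probability at least $1-p$, its Markov output satisfies $\mathrm{Gap}_{\mathcal D'}(\hat\pi)\le\varepsilon$ for every family $\mathcal D'$.*

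**Corollary 5.2.** *A Markov policy with $\mathrm{Gap}_{\mathcal D_{\rm all}}\le\varepsilon$ can be learned with probability $1-p$:*

*(a) in $\widetilde O(H^4SA/\varepsilon^2+H^3SN/\varepsilon)$ episodes in every game;*

*(b) in $\widetilde O(H^4SA/\varepsilon^2)$ episodes if the transition at each $(h,s)$ depends on the action of only one player, whose identity may vary and be unknown.*

Part (a) uses $\mathcal D_{\rm all}$. For (b), number each player's actions and use the $A$ constant maps with values $(\min\{a,A_i\})_{i\in[m]}$, for $a\in[A]$. For two players, (a) matches the rate of Zhou et al. (2026) as soon as $\varepsilon\le H/\min\{A_1,A_2\}$, whatever the number of states.

The dependence on $N$ in (a) cannot be removed.

**Theorem 5.3.** *Let $S\ge5$, $H\ge4\log_2S$, $A_1\ge2$, and $\varepsilon\le H/9$. Suppose an algorithm plays at most $T$ episodes and, in every game of these dimensions, returns a policy with $\mathrm{Gap}_{\mathcal D_{\rm all}}\le\varepsilon$ with probability at least $3/4$. Then $T=\Omega(H^2SN/\varepsilon)$.*

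Both theorems are proved in Appendix D.

## 6 Conclusion

The leading term $H^4SA/\varepsilon^2$ suffices for subgame perfection and for a Markov policy. The cost of exploring deviations enters only at order $1/\varepsilon$. Two questions are whether the factor $H$ between the second term of Corollary 5.2(a) and Theorem 5.3 can be removed, and whether Corollary 4.2 needs its second term when $m>H/\varepsilon$.

## A Comparison with Zhou et al. (2026)

Corollary 4.2 cannot be obtained by a sharper analysis of their algorithm.

**Proposition A.1.** *Let $\varepsilon\le1/8$. There are two games with $H=3$, four states, and two actions such that Algorithm 3 of Zhou et al. (2026) needs $T=\widetilde\Omega(\varepsilon^{-4})$ episodes to ensure $\mathrm{Gap}_{\mathcal D_1}\le\varepsilon$ with probability $9/10$ in both.*

*Proof.* One player suffices. At $s_1$, action 1 pays $1$ and leads to an absorbing state that pays $1$ per step. Action 2 pays $0$ and leads to a state $s^\circ$. There, the two actions pay $0$ and reach the paying state with probabilities $1/2\pm2\varepsilon$, and a worthless state otherwise. The games differ in which action at $s^\circ$ is better.

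Their estimate at the paying state always equals its cap. So the bandit at $s_1$ sees loss $0$ for action 1 and loss at least $1/3$ for action 2. Their Corollary 3.2 gives high-probability regret $\widetilde O(\sqrt n)$ in a two-armed stage of length $n$, and there are $O(\log T)$ stages. Thus, with probability $9/10$, the state $s^\circ$ is visited at most $n_0=\widetilde O(\sqrt T)$ times.

Consider the rule that forces action 2 and then stops. A gap of at most $\varepsilon$ requires the better action at $s^\circ$ to have probability at least $3/4$, which identifies the game. We obtain a test with error at most $1/5$ that uses at most $n_0$ samples, each of Kullback–Leibler divergence $O(\varepsilon^2)$. Pinsker's inequality gives $n_0=\Omega(\varepsilon^{-2})$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $X_j$ be adapted with $|X_j|\le1/2$, and let $\mathbb E_j$ denote expectation given the past. Each of the following holds for all $n$ with probability at least $1-e^{-\iota}$:*
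$$\sum_{j\le n}(\mathbb E_jX_j-\mathbb E_jX_j^2)\le\sum_{j\le n}X_j+\iota,\tag{3}$$
$$\sum_{j\le n}\mathbb E_jX_j\le\sum_{j\le n}(X_j+X_j^2)+\iota.\tag{4}$$

*Proof.* For $|x|\le1/2$ we have $e^{-x}\le1-x+x^2$ and $e^{-x-x^2}\le1-x$. Together with $1+x\le e^x$, these show in each case that the exponential of the left sum minus the right sum is a supermartingale. Apply Ville's inequality. ∎

## C Missing Proofs for Subgame-Perfect CCE

**Notation.** A *node policy* has finitely many nodes, each attached to a pair $(h,s)$, and a root $x_1$. At a node, the seed selects a product distribution and a map from next states to next nodes. Certified policies and Markov policies both have this form, and the values at a history depend only on its node.

Let $\mathbb E_{x,\phi}$ denote expectation over one step from node $x$ under override $\phi$, and let $x'$ be the next node. We abbreviate $f^\pm=f_\lambda^\pm$.

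### C.1 Proof of Theorem 4.1

A *$\mathcal D$-certificate* for a node policy consists of numbers $V_i(x)\in[0,\ell_h]$ and $Z(x)\ge0$, all zero at step $H+1$, with two properties. First, every node at a step $h\le H$ satisfies
$$f^-(V_i(x))\ge\mathbb E_{x,\phi_{i,a}}f^-(\tilde r_i+V_i(x'))\quad\text{for all }i,a.\tag{5}$$
Second, every such node with $Z(x)<1/2$ satisfies
$$f^+(V_i(x))\le\mathbb E_{x,\rm id}f^+(\tilde r_i+V_i(x'))+Z(x)-\mathbb E_{x,\rm id}Z(x')\quad\text{for all }i,\tag{6}$$
$$Z(x)\ge\mathbb E_{x,\phi}Z(x')\quad\text{for all }\phi\in\mathcal D\cup\{\mathrm{id}\}.\tag{7}$$

**Lemma C.1 (Gap bound).** *A node policy with a $\mathcal D$-certificate has $\mathrm{Gap}_{\mathcal D}\le H(220\lambda+4Z(x_1))$.*

Let $\mathcal E$ be the event that Theorem 3.1 holds for every run in Algorithm 2.

**Lemma C.2 (Good event).** *The event $\mathcal E$ fails with probability at most $12mHS(A+D)T^2e^{-\iota}$. On $\mathcal E$, the stored values $V_i$ and $Z(x):=f_{\lambda_0}^-(U(x))$ form a $\mathcal D$-certificate for the certified policy. Moreover, every node at a step $h\le H$ with $U(x)<1$ satisfies*
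$$Z(x)\ge\mathbb E_{x,\phi}Z(x')+4B/n(x)\quad\text{for all }\phi\in\mathcal D\cup\{\mathrm{id}\}.\tag{8}$$

**Lemma C.3 (Cost of auditing).** *On $\mathcal E$, the root satisfies $Z(x_1)\le\lambda$.*

*Proof of Theorem 4.1.* By (2), $\mathcal E$ has probability at least $1-p$. The three lemmas give $\mathrm{Gap}_{\mathcal D}(\hat\pi)\le224\lambda H\le\varepsilon$. The episode count follows from (1). ∎

### C.2 Proofs of Main Lemmas

*Proof of Lemma C.1.* Let $v_i^\dagger(x)$ and $v_i^\pi(x)$ be the best-response and on-policy values, divided by $H$. A deviator faces a Markov decision process on the nodes, so
$$v_i^\dagger(x)=\max_a\mathbb E_{x,\phi_{i,a}}[\tilde r_i+v_i^\dagger(x')],\qquad v_i^\pi(x)=\mathbb E_{x,\rm id}[\tilde r_i+v_i^\pi(x')].$$
The slope of $f^-$ is at least $1-4\lambda$. Hence (5) and backward induction give
$$(1-4\lambda)v_i^\dagger(x)\le f^-(V_i(x)).$$

We next show by backward induction that
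$$f^+(V_i(x))\le(1+216\lambda)v_i^\pi(x)+4Z(x).$$
If $Z(x)\ge1/2$, this follows from $f^+\le2$. Otherwise we use (6) and the fact that $f^+$ has slope at most $1+216\lambda$. They bound the left side by
$$(1+216\lambda)v_i^\pi(x)+Z(x)+3\,\mathbb E_{x,\rm id}Z(x'),$$
and (7) completes the induction. Since $f^-\le f^+$, the two bounds yield
$$\mathrm{Gap}(x)/H\le220\lambda+4Z(x).\tag{9}$$

Let $Y(x)$ be the largest expected gap, divided by $H$, that a $\mathcal D$-rule can reach from $x$. Then
$$Y(x)=\max\Big\{\mathrm{Gap}(x)/H,\ \max_{\phi\in\mathcal D\cup\{\rm id\}}\mathbb E_{x,\phi}Y(x')\Big\}.$$
We claim that $Y(x)\le220\lambda+4Z(x)$. If $Z(x)\ge1/2$, this holds because $Y\le1$. Otherwise it follows by backward induction from (7) and (9). ∎

*Proof of Lemma C.2.* We first check that each run follows the protocol of Section 3. Consider a visit to $(h,s)$ in episode $t$. The past determines $\pi_h^t(s)$, $\sigma$, and the map $x_{h+1}^t$.

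For the auditor, arm $\phi$ has the law of $U(x')$ under override $\phi$. For the players, $\xi=1$ has probability exactly $\sigma$, is independent of $\boldsymbol a$, and implies that $\boldsymbol a$ is executed. Thus player $i$'s arm $a$ has the law of $\tilde r_i+V_i(x')$ when she plays $a$ and the others follow $\pi_h^t(s)$.

Index the runs by their owner, their pair $(h,s)$, and their order of occurrence. There are at most $2mHST$ indices, and each run has at most $A+D$ arms. Theorem 3.1, applied along the visit times, and a union bound give the stated probability.

Now work on $\mathcal E$. A default node satisfies (5) because $V_i=\ell_h$, and it has $Z=1-2\lambda_0\ge1/2$.

Let $x$ be any other node. Write $n=n(x)$, and let $\rho$ be the auditor's final value of $\rho_n(\mathrm{id})$. The rates of a player's runs in this stage are distinct powers of two, each at least $1/(2\rho)$. Their reciprocals therefore sum to at most $4\rho$.

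Average Theorem 3.1(a) and (b) over these runs, weighted by their lengths. Concavity of $f^-$ gives (5). Each player has $33\bar\beta\iota\le B$, so convexity of $f^+$ gives
$$f^+(V_i(x))\le\mathbb E_{x,\rm id}f^+(\tilde r_i+V_i(x'))+4B\rho/n.\tag{10}$$

If $U(x)=1$, then $Z(x)\ge1/2$ and nothing more is needed. Otherwise Theorem 3.1(a) for the auditor gives
$$Z(x)\ge\mathbb E_{x,\phi}Z(x')+\frac{\beta_\phi\rho_n(\phi)}{8n}.$$
For $\phi=\mathrm{id}$ the surplus is $4B\rho/n$, which turns (10) into (6). For every $\phi$ we have $\beta_\phi\rho_n(\phi)\ge\beta_\phi/w_1(\phi)=\Gamma\ge32B$. This gives (8), and hence (7). ∎

*Proof of Lemma C.3.* Put $F(x)=f_{\lambda_0}^+(U(x))\in[0,2]$ and $X_h=\sum_{t\le T}F(x_h^t(s_h^t))$, so that $X_{H+1}=0$. For a non-default node $x$ at step $h$, Theorem 3.1(c) gives
$$n(x)F(x)\le\sum_{t\in x}F\big(x_{h+1}^t(s_{h+1}^t)\big)+33\Gamma\iota,$$
where the sum is over the episodes of its stage. Different nodes at step $h$ have disjoint sets of episodes.

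The node $x$ appears in $X_h$ only during the next stage of its pair, which has at most $(1+1/H)n(x)+1$ visits. Each default node appears at most once.

After the first stage, every stage multiplies the visit count by at least $1+1/H$. So a pair has at most $1+2H\ln T\le2H\iota$ completed stages. Therefore
$$X_h\le(1+1/H)X_{h+1}+2S+2SH\iota(66\Gamma\iota+2)\le(1+1/H)X_{h+1}+140SH\Gamma\iota^2 .$$
Unrolling gives $X_1\le400H^2S\Gamma\iota^2\le\lambda T$. The root minimizes $U$, and $Z\le U\le F$, so $Z(x_1)\le X_1/T\le\lambda$. ∎

## D Missing Proofs for Markov Perfect CCE

### D.1 Proof of Theorem 5.1

The episode count is $T+H\lceil32T/H\rceil\le34T$.

**Good event.** Let $d_h(s)=T^{-1}\sum_t\Pr^{\nu^t}(s_h=s)$. Let $M_h(s)$ count the visits to $(h,s)$ in Algorithm 2, and let $M_h'(s)$ count them in round $h$ of the sweep. Apply (4) to $-\frac12$ times the visit indicators in Algorithm 2, and (3) to $\frac12$ times those in the sweep. This gives
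$$M_h(s)\le2Td_h(s)+4\iota,\qquad M_h'(s)\ge\frac{16T}{H}d_h(s)-2\iota.\tag{11}$$
By (2), with probability at least $1-p$, the event $\mathcal E$ holds, (11) holds for all pairs, and Theorem 3.1 holds for the $mHS$ runs of the sweep. We work on this event.

**Coverage.** Let $\hat n_h(s)=\min\{T,M_h'(s)\}$. We claim that $\hat n_h(s)\ge n(x)$ for every node $x$ of $(h,s)$ with $U(x)<1$.

Write $n=n(x)$. The reporting rule forces $n>2R\ge16\iota$. The stage schedule gives $M_h(s)\ge H(n-1)\ge Hn/2$. By (11),
$$Td_h(s)\ge Hn/4-2\iota\ge Hn/8,\qquad M_h'(s)\ge2n-2\iota\ge n.$$
Since also $n\le T$, the claim follows.

**Certificate.** View the Markov output as a node policy with one node per pair. Use the values $\hat V_{i,h}(s)$, and let $\hat Z_h(s)$ be the minimum of $Z(x)$ over the nodes of $(h,s)$ in Algorithm 2. Theorem 3.1(a) gives (5) at visited states, and (5) is trivial at the others.

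Suppose $\hat Z_h(s)<1/2$, and let $x$ attain the minimum. Then $U(x)<1$. For any $\boldsymbol a$, apply (8) to the override supplied by completeness. Using $Z(x')\ge\hat Z_{h+1}(s')$ and the coverage claim, we obtain
$$\hat Z_h(s)\ge\sum_{s'}\mathbb P_h(s'\mid s,\boldsymbol a)\hat Z_{h+1}(s')+\frac{B}{\hat n_h(s)}.\tag{12}$$
This holds for every joint action, so (7) holds for every family $\mathcal D'$. Averaging (12) over $\boldsymbol a\sim\hat\pi_h(s)$ and using Theorem 3.1(b) gives (6).

Finally, $\hat Z_1(s_1)\le\lambda$ by Lemma C.3. Lemma C.1 now yields $\mathrm{Gap}_{\mathcal D'}(\hat\pi)\le224\lambda H\le\varepsilon$. ∎

### D.2 Proof of Theorem 5.3

We adapt the tree-and-waiting construction of Domingues et al. (2021). Set
$$d=\lfloor\log_2(S-3)\rfloor,\qquad L=\lfloor H/4\rfloor,\qquad q=9\varepsilon/H.$$
There are $2^d$ ordinary states and three special states, called *hidden*, *win*, and *sink*. The last two are absorbing. The only reward is $1$ per step to player 1 at *win*.

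In the first $d$ steps, player 1 selects an ordinary state one bit at a time. In the next $L$ steps, a fixed joint action keeps the state unchanged. Each other joint action leads to *sink*, with one exception: a secret triple of step, state, and joint action leads to *hidden* with probability $q$. After these steps, ordinary states lead to *sink*. At *hidden*, a secret action $b\in\{1,2\}$ of player 1 leads to *win*, and her other actions lead to *sink*.

Fix a policy and a secret triple. Consider the rule that steers to this triple, executes it, and stops. The law of its final history does not depend on $b$. At *hidden*, playing $b$ is worth at least $H/2-1\ge H/4$. Hence the expected gap is at least $qH/8>\varepsilon$ for at least one value of $b$.

Now choose $b$ and the triple independently and uniformly. There are $J=2^dL(N-1)$ triples. Couple the learner's run with a run in the game that has no secret triple. The two agree until *hidden* is entered. Each episode tries at most one triple, so they differ with probability at most $qT/J$.

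The output of the second run is independent of the secrets, so it succeeds with probability at most $1/2$. Thus $3/4\le1/2+qT/J$, which gives $T\ge J/(4q)=\Omega(H^2SN/\varepsilon)$. ∎

## E Analysis of the Bandit Algorithm

### E.1 Proof of Theorem 3.1

Write $f^\pm=f_\lambda^\pm$. Sums over $j$ run up to $n$, and $\sum_{\rm obs}$ is restricted to rounds with $\xi_j=1$.

**Mirror descent.** Put $\delta_j(a)=w_j(a)(\rho_j(a)-\rho_{j-1}(a))$. This equals $1-\rho_{j-1}(a)/\rho_j(a)\in[0,1]$. Since $\rho_n(a)\le T\rho_1(a)$, we have $\sum_j\delta_j(a)\le1+\ln T\le\iota$.

For $u\in\Omega$, the optimality condition for $w_{j+1}$ gives
$$\langle u-w_j,g_j\rangle\le D_\psi(u,w_j)-D_\psi(u,w_{j+1})+\sup_{w>0}\{\langle w-w_j,g_j\rangle-D_\psi(w,w_j)\}.$$
Let $\theta_a=w_j(a)g_j(a)/(4\beta_a)$, so that $|\theta_a|\le(1+\beta_a)/(4\beta_a)\le1/2$. The supremum separates over the coordinates and equals
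$$\sum_a4\beta_a\big(-\theta_a-\ln(1-\theta_a)\big)\le\sum_a4\beta_a\theta_a^2\le\lambda z_j^2+\tfrac12\sum_a\beta_a\delta_j(a).$$
We also have $\langle w_j,g_j\rangle=z_j+\sum_a\beta_a\delta_j(a)$ and
$$D_\psi(u,w_1)=4\sum_a\beta_a\ln\frac{w_1(a)}{u(a)}\le4\bar\beta\ln T.$$
Summing over $j$ gives
$$\sum_au(a)\Big[\sum_j\hat z_j(a)+\beta_a\rho_n(a)\Big]\le\sum_j(z_j+\lambda z_j^2)+6\bar\beta\iota.\tag{13}$$

**Concentration for each arm.** Define
$$L_a=\sigma\sum_j\mathsf P_{j,a}\big[(y-\mu_j)-\lambda(y-\mu_j)^2\big].$$
For each $K=2^k\rho_1(a)$ with $0\le k\le\lceil\log_2T\rceil$, apply (3) to
$$X_j=(\lambda/K)\,\hat z_j(a)\,\mathbb I\{\rho_j(a)\le K\}.$$
When the indicator is one,
$$\mathbb E_jX_j=\frac{\lambda\sigma}{K}\mathsf P_{j,a}[y-\mu_j],\qquad\mathbb E_jX_j^2\le\frac{\lambda^2\sigma}{K}\mathsf P_{j,a}\big[(y-\mu_j)^2\big].$$
The smallest $K\ge\rho_n(a)$ is at most $2\rho_n(a)$. As $\beta_a\ge4\iota/\lambda$, we get
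$$L_a\le\sum_j\hat z_j(a)+\beta_a\rho_n(a)/2.$$
Use this for all arms in (13), with $u=(1-1/T)e_a+w_1/T$. Here $u(a)\ge1/2$, and $\langle u,L\rangle\ge L_a-4$ because every $|L_b|\le2T$. Therefore
$$L_a+\beta_a\rho_n(a)/4\le\sum_j(z_j+\lambda z_j^2)+7\bar\beta\iota.\tag{14}$$

**Recentering.** The $k$-th observation, if made in round $j$, increases the sum of squares about the observed mean by $\frac{k-1}{k}z_j^2$. That sum is at most $Q$. Together with the rounding of $c$, this gives
$$\sum_jz_j^2\le1+2Q,\qquad\sum_{\rm obs}(\mu_j-c)^2\le2+6Q,\qquad0\le\sum_{\rm obs}(c-y_j)\le1.\tag{15}$$

For each of the $T+1$ possible values of $c$, put $\zeta_j=(\mu_j-c)+2\lambda(\mu_j-c)^2$ and apply (4) to $X_j=\lambda\xi_j\zeta_j$. Since $\zeta_j^2\le2(\mu_j-c)^2$,
$$\sigma\sum_j\zeta_j\le\sum_{\rm obs}\big[(\mu_j-c)+4\lambda(\mu_j-c)^2\big]+\iota/\lambda.\tag{16}$$
For every $y$,
$$(y-c)-2\lambda(y-c)^2\le(y-\mu_j)-\lambda(y-\mu_j)^2+\zeta_j.$$
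Adding (14) and (16), and then using (15), we obtain
$$\sigma\sum_j\mathsf P_{j,a}\big[(y-c)-2\lambda(y-c)^2\big]+\frac{\beta_a\rho_n(a)}4\le26\lambda Q+8\bar\beta\iota=R.\tag{17}$$

**Proof of (a).** Let $\gamma=1-4\lambda c\in[1/2,1]$. Then
$$f^-(y)-f^-(c)=\gamma(y-c)-2\lambda(y-c)^2\le\gamma\big[(y-c)-2\lambda(y-c)^2\big].$$
Multiplying (17) by $\gamma/(\sigma n)$ gives
$$\frac1n\sum_j\mathsf P_{j,a}f^-+\frac{\beta_a\rho_n(a)}{8\sigma n}\le f^-(c)+\frac R{\sigma n}.$$
If $v<\ell$, then $v=c+2R/(\sigma n)$. The slope of $f^-$ is at least $1/2$, so the right side is at most $f^-(v)$.

**Proof of (b) and (c).** The slope of $f^+$ lies in $[1,2]$, so
$$\sigma n\big(f^+(v)-f^+(c)\big)\le4R=104\lambda Q+32\bar\beta\iota.\tag{18}$$
Expanding $f^+$ about $c$ and using (15) gives
$$\sum_{\rm obs}\big(f^+(c)-f^+(y_j)\big)\le2-108\lambda Q.\tag{19}$$
When $\sigma=1$, adding (18) and (19) proves (c).

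In general, for each possible value of $c$, apply (4) to $X_j=\lambda\xi_j(f^+(c)-f^+(y_j))$. With (19), this yields
$$\sigma\sum_j\big(f^+(c)-\mathsf P_jf^+\big)\le2-108\lambda Q+4\lambda Q+\iota/\lambda.$$
Adding (18) cancels $Q$ and proves (b).

We applied Lemma B.1 at most $|\mathcal K|(1+\lceil\log_2T\rceil)+2(T+1)\le6|\mathcal K|T$ times, and each application is uniform in $n$. A union bound completes the proof. ∎
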